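# On the Weisfeiler-Leman Dimension of Graph Motif Parameters on Small Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lanzinger and Barceló proved that the Weisfeiler-Leman (WL) dimension of a labeled graph motif parameter equals the largest treewidth $t$ in its support. Their lower bound uses input graphs that can be exponentially larger than the patterns. We show that, if the patterns have at most $m$ vertices, the same exact characterization already holds on inputs with $2^{O(t^2)}m$ vertices. The proof introduces Cai–Fürer–Immerman gadgets whose size depends on the number of small cuts of a neighborhood rather than on the degree.

We also show that exponential dependence on $t$ is necessary, and that on inputs of polynomial size the characterization can fail by an unbounded factor. For counting induced copies of any $m$-vertex pattern, the dimension on inputs with at most $n$ vertices is $m-\Theta(m\log\log n/\log n)$ whenever $m^2\le n\le 2^{m/25}$. If the pattern has distinct vertex labels, the full dimension $m-1$ is first reached at exactly $n=m2^{m-2}$.

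## 1 Introduction

**Context.** The $k$-dimensional Weisfeiler-Leman test ($k$WL) is the usual yardstick for the expressiveness of higher-order graph neural networks. The *WL-dimension* of a graph parameter is the least $k$ such that $k$WL-equivalent graphs always receive the same value. Building on Neuen (2024), Roberson (2022) and Seppelt (2023), Lanzinger and Barceló (2024) determined this number for every labeled *graph motif parameter*, that is, every finite linear combination of homomorphism counts. It is the largest treewidth $t$ of a pattern in the combination.

This theorem quantifies over inputs of all sizes. To apply its lower bound to inputs with $n$ vertices, one needs a counterexample of that size: two $(t-1)$WL-equivalent graphs on which the parameter differs. Write $m$ for the largest number of vertices in a pattern. Earlier work gives the following.

- *Exact dimension.* The proof of Lanzinger and Barceló uses the construction of Cai, Fürer and Immerman (1992), which replaces a vertex of degree $d$ by $2^{d-1}$ vertices. Its counterexamples can thus be exponential in $m$, even for $t=2$. One can first pass to a model of a forbidden minor. With the doubly exponential bound of Lagergren (1998) on these minors, the resulting bound on the gadgets is triply exponential in a polynomial of $t$.

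- *Approximate dimension.* Dawar, Pago and Seppelt (2026) let the patterns grow with $n$. They characterize when the dimension stays bounded, for single homomorphism counts and for combinations of patterns of sublinear size; see also Dwivedi, Pago and Seppelt (2026). The subcubic subgraphs of Chekuri and Chuzhoy (2015) yield gadgets of constant size, but lose a polylogarithmic factor in the treewidth.

Lichter and Vinall-Smeeth (2026) study the complementary question of how large a *pattern* must be to distinguish two given graphs.

Our contributions are as follows.

- The characterization of Lanzinger and Barceló holds, with no loss in the dimension, on inputs with $2^{O(t^2)}m$ vertices (Theorem 2). To our knowledge, this is the first bound that is polynomial in $m$ and singly exponential in a polynomial of $t$.
- No polynomial bound is possible, even for a version of the characterization that loses a constant factor (Theorem 8).
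- For counting induced copies of an $m$-vertex pattern, the size at which the dimension reaches $t=m-1$ lies between $2^{t-1}$ and $2^{t-1}m$. The upper value is exact for patterns with distinct vertex labels (Theorem 9). On smaller inputs we determine, up to a constant factor, how many dimensions are saved (Theorem 10).

The longer proofs are outlined in the main text and given in full in the appendix.

## 2 Preliminaries

**Labeled graphs.** Graphs are finite, simple and undirected. Their vertices and edges carry labels from finite alphabets, and unlabeled graphs are the case of one-letter alphabets. Homomorphisms preserve edges and all labels. We write $\mathsf{Hom}(F,G)$ for the set of homomorphisms from $F$ to $G$ and $\mathsf{homs}(F,G)$ for its size.

Subgraphs inherit their labels and need not be induced. The *blow-up* $F^{(q)}$ replaces each vertex of $F$ by $q$ copies and each edge by a complete bipartite graph, keeping the labels. We abbreviate $Y\cup\{v\}$ to $Y+v$, and $\log$ has base 2.

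**Treewidth and brambles.** Treewidth, written $\mathrm{tw}$, ignores labels. Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a family of connected, pairwise touching vertex sets. We use two facts from Seymour and Thomas (1993).

- **(B1)** For every bramble, each tree decomposition has a bag meeting all its members.
- **(B2)** If $\mathrm{tw}(J)>k$, then $J$ has a bramble such that no set of at most $k+1$ vertices meets all its members.

Given a bramble as in (B2) and a set $X$ with $|X|\le k+1$, let $\beta(X)$ be the vertex set of the unique component of $J-X$ that contains a member of the bramble. The sets $\beta(X)$ form a bramble, and $\beta(X)\subseteq\beta(Y)$ whenever $Y\subseteq X$.

**Weisfeiler-Leman test.** We use the folklore $k$WL test, in which $k=1$ is color refinement, and write $G\equiv_k H$ if it does not distinguish $G$ from $H$. We need only the following description of this relation.

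**Lemma 1** (Dvořák, 2010; labeled version by Lanzinger and Barceló, 2024). *For $k\ge1$, we have $G\equiv_k H$ if and only if $\mathsf{homs}(T,G)=\mathsf{homs}(T,H)$ for all labeled graphs $T$ with $\mathrm{tw}(T)\le k$.*

**Graph motif parameters.** A labeled graph motif parameter (Curticapean, Dell and Marx, 2017) is a function
$$\Gamma(G)=\sum_{F\in\mathsf{Supp}(\Gamma)}\mu_F\,\mathsf{homs}(F,G).$$
Here $\mathsf{Supp}(\Gamma)$ is a finite nonempty set of pairwise non-isomorphic labeled graphs, and the $\mu_F$ are nonzero rationals. The *order* of $\Gamma$ is the largest number of vertices of a graph in its support. Its *width* is the largest treewidth in its support, or 1 if that is smaller than 1.

**WL-dimension on small graphs.** A *$k$-counterexample* for $\Gamma$ is a pair $G\equiv_k H$ with $\Gamma(G)\ne\Gamma(H)$. Let $\dim_n(\Gamma)$ be the least $k\ge1$ for which there is no $k$-counterexample among graphs with at most $n$ vertices. This number is nondecreasing in $n$ and, by Lemma 1, at most the width. The main theorem of Lanzinger and Barceló states that it equals the width for all sufficiently large $n$.

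## 3 Characterizing the WL-dimension on small graphs

Our main result is the following.

**Theorem 2.** *Let $\Gamma$ be a labeled graph motif parameter of order $m$ and width $t$. For every $k$ with $1\le k<t$, there are $F\in\mathsf{Supp}(\Gamma)$ and a $k$-counterexample for $\Gamma$ consisting of two subgraphs of $F^{(q)}$, where $q=2^{24k^2}$. In particular,*
$$\dim_n(\Gamma)=t\qquad\text{for all } n\ge 2^{24(t-1)^2}m.$$

The counterexamples also have treewidth $2^{O(t^2)}$, independently of $m$. Their maximum degree is at most $q$ times that of $F$.

**Example 3.** Let $\mathsf{Sub}_P$ count the subgraphs isomorphic to an unlabeled pattern $P$. Its support consists of the loop-free homomorphic images of $P$ (Curticapean, Dell and Marx, 2017). Neuen (2024) showed that its WL-dimension is the largest treewidth $t$ of these images. By Theorem 2, this already holds on graphs with $2^{O(t^2)}|V(P)|$ vertices.

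Linear dependence on the order cannot be avoided. Let $P$ consist of $K_{t+1}$ and $m-t-1$ isolated vertices. Then
$$\mathsf{Sub}_P(G)=\mathsf{Sub}_{K_{t+1}}(G)\binom{|V(G)|-t-1}{m-t-1}$$
has order $m$ and width $t$, and it vanishes on all graphs with fewer than $m$ vertices. ∎

The proof of Theorem 2 measures a vertex by the ways in which its neighborhood can be cut. Let $v$ be a vertex of a graph $J$, and let $Y\subseteq V(J)\setminus\{v\}$. The *$Y$-blocks* at $v$ are

- the singletons $\{s\}$ with $s\in N(v)\cap Y$, and
- the nonempty sets $N(v)\cap D$, where $D$ is a component of $J-(Y+v)$.

They partition $N(v)$. A subset of $N(v)$ is *$k$-separable* if it is a union of $Y$-blocks for some $Y$ with $|Y|\le k$. Let $\sigma_k(J,v)$ be the number of $k$-separable subsets of $N(v)$.

Our first lemma says that this number can replace $2^{\deg(v)}$ in the Cai–Fürer–Immerman construction.

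**Lemma 4.** *Let $k\ge1$, and let $J$ be a connected subgraph of a graph in $\mathsf{Supp}(\Gamma)$ with $\mathrm{tw}(J)>k$. Suppose $\sigma_k(J,v)\le 2q$ for all $v\in V(J)$. Then $\Gamma$ has a $k$-counterexample consisting of two subgraphs of $F^{(q)}$, for some $F\in\mathsf{Supp}(\Gamma)$.*

*Proof sketch.* The usual gadget at $v$ consists of all even-weight vectors indexed by $N(v)$. With $k$ other vertices fixed, only the sums of such a vector over the blocks matter. We keep a small subspace that realizes all possible block sums. An inclusion–exclusion argument then rules out cancellation between the terms of $\Gamma$. The full proof is in Appendix A. ∎

Call $J$ *$k$-critical* if $\mathrm{tw}(J)>k$ and every proper subgraph of $J$ has treewidth at most $k$.

**Lemma 5.** *If $k\ge1$ and $J$ is $k$-critical, then $\sigma_k(J,v)\le2^{24k^2}$ for every vertex $v$.*

*Proof sketch.* Criticality gives, for each neighbor $s$ of $v$, a bramble member that has a small boundary and meets $N(v)$ only in $s$. These sets force $\deg(v)\le2^{O(k)}$, and they allow only $O(k^2)$ blocks for any one $Y$. An uncrossing argument shows that $2^{O(k^2)}$ choices of $Y$ produce all separable sets. The full proof is in Appendix B. ∎

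The degree bound alone would give doubly exponential gadgets. The passage to a subspace in Lemma 4 removes one exponential.

*Proof of Theorem 2.* Some graph in the support has treewidth greater than $k$. A minimal subgraph of it with this property is $k$-critical, and hence connected. Lemmas 4 and 5 give the counterexample, whose graphs have at most $qm$ vertices. Taking $k=t-1$ gives $\dim_n(\Gamma)\ge t$ in the stated range; for $t=1$ this holds by definition. Lemma 1 gives the reverse inequality. ∎

We also record what Lemma 4 gives when combined with the trivial bound $\sigma_k(J,v)\le 2^{\deg(v)}$, applied to a component of largest treewidth.

**Corollary 6.** *Let $\Gamma$ have order $m$, and let $J$ be a subgraph of a graph in its support, with maximum degree at most $d$. Then $\dim_n(\Gamma)\ge\mathrm{tw}(J)$ for all $n\ge m2^{d-1}$.*

## 4 Counting motifs with fewer dimensions

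We next show that small inputs allow a smaller dimension, because dense patterns then carry no additional information. The argument adapts the counting method of Lovász (1972) and Müller (1977) for edge reconstruction.

**Lemma 7.** *Let $\Gamma$ have order $m$, and let $k,n\ge1$. Suppose that every subgraph with at most $m\log n+1$ edges of a graph in $\mathsf{Supp}(\Gamma)$ has treewidth at most $k$. Then $\dim_n(\Gamma)\le k$.*

*Proof.* Suppose $G,H$ is a $k$-counterexample on at most $n$ vertices. Then $\mathsf{homs}(F,G)\ne\mathsf{homs}(F,H)$ for some $F$ in the support. Choose an edge-minimal spanning subgraph $J$ of $F$ for which $\varepsilon=\mathsf{homs}(J,G)-\mathsf{homs}(J,H)$ is nonzero.

For $I\subseteq E(J)$, let $N_G(I)$ count the maps $V(J)\to V(G)$ that preserve vertex labels and send exactly the edges in $I$ to edges with the same label. Define $N_H(I)$ likewise. Inclusion–exclusion and the minimality of $J$ give
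$$N_G(I)-N_H(I)=(-1)^{|E(J)\setminus I|}\varepsilon\ne0.$$
Therefore
$$2^{|E(J)|}\le\sum_I\bigl(N_G(I)+N_H(I)\bigr)\le2n^m.$$
By hypothesis $\mathrm{tw}(J)\le k$, so Lemma 1 gives $\varepsilon=0$, a contradiction. ∎

The saving can be an unbounded factor.

**Theorem 8.** *For infinitely many $t$, there is an unlabeled graph $F$ with treewidth $t$ and at most $4t$ vertices such that, for all $n\ge t$,*
$$\dim_n(\mathsf{homs}(F,\cdot))=O\!\left(t\sqrt{\frac{\log\log n\cdot\log\log t}{\log t}}\right).$$

*Proof sketch.* We join nearby lattice points in a high-dimensional cube. Concentration of measure makes the treewidth linear in the number of vertices. On the other hand, a random linear projection gives each sparse subgraph a narrow path decomposition, so Lemma 7 applies. The full proof is in Appendix C. ∎

For these patterns the dimension is $o(t)$ on inputs of polynomial size, and even of quasi-polynomial size.

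## 5 Determining the WL-dimension for induced subgraph counting

Let $P$ be a labeled graph on $m\ge3$ vertices, and let $\mathsf{Ind}_P$ count its induced copies. By inclusion–exclusion,
$$|\mathrm{Aut}(P)|\cdot\mathsf{Ind}_P=\sum_{P'}(-1)^{|E(P')\setminus E(P)|}\,\mathsf{inj}(P',\cdot).$$
Here $P'$ ranges over the graphs obtained from $P$ by adding labeled edges, and $\mathsf{inj}$ counts injective homomorphisms. Each $\mathsf{inj}(P',\cdot)$ equals $\mathsf{homs}(P',\cdot)$ plus a combination of homomorphism counts from graphs with fewer vertices. All complete $P'$ occur with the same sign, so they do not cancel.

Thus $\mathsf{Ind}_P$ has order $m$ and width $m-1$, as Lanzinger and Barceló observed. The graphs of treewidth $m-1$ in its support are complete and have the vertex labels of $P$. We now locate the size at which this width is attained.

**Theorem 9.** *Let $n_0$ be the least $n$ with $\dim_n(\mathsf{Ind}_P)=m-1$. Then*
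$$2^{m-2}\le n_0\le m2^{m-2}.$$
*If the vertices of $P$ have distinct labels, then $n_0=m2^{m-2}$.*

*Proof.* The upper bound is Corollary 6 with $d=m-1$.

For the lower bounds, put $k=m-2$ and let $G,H$ be a $k$-counterexample. By Lemma 1, $\mathsf{homs}(K,G)\ne\mathsf{homs}(K,H)$ for some complete graph $K$ with the vertex labels of $P$. It suffices to show, for each $u\in V(K)$, that $G$ has at least $2^k$ vertices with the label of $u$.

Name the other vertices of $K$ by $[k+1]=\{1,\dots,k+1\}$. For $a\in\mathsf{Hom}(K-u,G)$, let $B_i(a)$ be the set of vertices that have the label of $u$ and are joined to $a(i)$ by an edge with the label of $ui$. Put
$$c_I(a)=\Bigl|\bigcap_{i\in I}B_i(a)\Bigr|,$$
where the empty intersection consists of all vertices with the label of $u$. Let $c(a)$ be the vector of the $c_I(a)$ over all proper subsets $I$ of $[k+1]$. We use the same notation for $H$.

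For nonnegative integers $e_I$, the sum $\sum_a\prod_{I\ne[k+1]}c_I(a)^{e_I}$ is a homomorphism count. Its pattern arises from $K-u$ by adding, for each $I$, exactly $e_I$ copies of $u$ adjacent only to $I$. This pattern has treewidth at most $k$, so the sum is the same in $G$ and $H$. Polynomials interpolate every function on a finite set. Hence the multisets of vectors $c(a)$ in $G$ and in $H$ coincide.

Since $\mathsf{homs}(K,G)=\sum_a c_{[k+1]}(a)$, there are therefore homomorphisms $a$ into $G$ and $b$ into $H$ with $c(a)=c(b)$ and
$$\varepsilon=c_{[k+1]}(a)-c_{[k+1]}(b)\ne0.$$

We finish with an observation of Kahn, Linial and Samorodnitsky (1996). Count the vertices with the label of $u$ that lie in exactly the sets $B_i$ with $i\in I$. By inclusion–exclusion, the count for $a$ minus the count for $b$ is $(-1)^{k+1-|I|}\varepsilon$. This is positive for $2^k$ choices of $I$, which gives $2^k$ distinct vertices of $G$. ∎

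By Corollary 6, every parameter of order $m$ attains its width on graphs with $m2^{m-2}$ vertices. Theorem 9 shows that this is the exact worst case over labeled parameters of order $m$.

Well below that size, the dimension behaves as follows.

**Theorem 10.** *For all sufficiently large $m$, every labeled pattern $P$ on $m$ vertices, and every $n$ with $m^2\le n\le2^{m/25}$,*
$$\dim_n(\mathsf{Ind}_P)=m-\Theta\!\left(\frac{m\log\log n}{\log n}\right).$$
*The implied constants are absolute.*

*Proof sketch.* Corollary 6 and Lemma 7 reduce both bounds to the largest possible treewidth of an $m$-vertex graph with maximum, respectively average, degree $d=\Theta(\log n)$. In both cases this is $m-\Theta(m\log d/d)$. The full proof is in Appendix C. ∎

## 6 Conclusions and Limitations

The treewidth of the support gives the exact WL-dimension of a graph motif parameter as soon as the inputs are $2^{O(t^2)}$ times larger than the patterns. On inputs of polynomial size, it can overestimate the dimension by an unbounded factor.

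We have not determined the optimal exponent in Theorem 2. Our upper bound has exponent $O(t^2)$, whereas the lower bound of Theorem 9 has exponent $t-1$. Whether $2^{O(t)}m$ vertices always suffice remains open. Moreover, the upper bounds of Sections 4 and 5 show that the WL colors determine the parameter, but they do not provide an efficient way of computing it from those colors.

## Appendix A. Proof of Lemma 4

We count homomorphisms through linear systems, following Roberson (2022). We move a parity defect along a bramble, following Atserias, Bulatov and Dalmau (2007) and Dawar and Richerby (2007). The new step is to restrict each gadget to a subspace. This differs from the compression of Grohe et al. (2023), which identifies vertices of different gadgets.

Fix $F_0\in\mathsf{Supp}(\Gamma)$ containing $J$. Neighborhoods and blocks are taken in $J$. Let $E(v)$ be the set of edges of $J$ at $v$. We identify $E(v)$ with $N(v)$, and subsets of it with vectors over $\mathbb F_2$. For $v\notin Y$, let $\pi_Y$ map a vector in $\mathbb F_2^{E(v)}$ to the list of its sums over the $Y$-blocks at $v$.

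### A.1 Choosing the gadgets

The following is a greedy argument of Gilbert–Varshamov type.

**Lemma 11.** *For each $v\in V(J)$ there is a subspace $U_v\le\mathbb F_2^{E(v)}$ of even-weight vectors, with $|U_v|\le q$, such that $\pi_Y(U_v)$ is the full even-weight subspace for every $Y\subseteq V(J)\setminus\{v\}$ with $|Y|\le k$.*

*Proof.* Let $\mathcal S$ be the family of $k$-separable subsets of $N(v)$. It contains $\mathbf0$ and $\mathbf1$ and is closed under adding $\mathbf1$. Note that $\mathbf 0\ne\mathbf 1$, since $v$ is not isolated.

Choose a subspace $W$ that is maximal subject to $W\cap\mathcal S=\{\mathbf0,\mathbf1\}$. Every coset $x+W$ meets $\mathcal S$, since otherwise $W\cup(x+W)$ would contradict maximality. As $\mathbf1\in W$, every coset contains at least two members of $\mathcal S$. So $W$ has index at most $|\mathcal S|/2\le q$.

Put $U_v=W^\perp$. Its size is the index of $W$, and its vectors have even weight because $\mathbf1\in W$. A set of $Y$-blocks is orthogonal to $\pi_Y(U_v)$ exactly when its union lies in $U_v^\perp=W$. That union belongs to $\mathcal S$, so this happens only for the empty set and the set of all blocks. Taking orthogonal complements proves the claim. ∎

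Fix $v_0\in V(J)$ and an odd-weight vector $o\in\mathbb F_2^{E(v_0)}$. For $v\in V(J)$, define
$$A_v^0=U_v,\qquad A_v^1=\begin{cases}o+U_v&\text{if }v=v_0,\\U_v&\text{otherwise.}\end{cases}$$
For $v\in V(F_0)\setminus V(J)$, let $A_v^0=A_v^1=\{0\}$.

Let $\varphi\colon T\to F_0$ be a homomorphism and let $i\in\{0,1\}$. An *$i$-lift* of $\varphi$ chooses $a_w\in A^i_{\varphi(w)}$ for each $w\in V(T)$, so that $(a_w)_e=(a_{w'})_e$ whenever an edge $ww'$ of $T$ is mapped to an edge $e$ of $J$. Let $\delta(\varphi)$ be the number of 0-lifts minus the number of 1-lifts.

The identity of $F_0$ has the all-zero 0-lift. It has no 1-lift: the total weight of the chosen vectors would be odd, although each edge of $J$ contributes an even amount. Hence
$$\delta(\mathrm{id}_{F_0})\ne0.\tag{1}$$

### A.2 Patterns of small treewidth

**Lemma 12.** *If $\mathrm{tw}(T)\le k$, then $\delta(\varphi)=0$ for every $\varphi\in\mathsf{Hom}(T,F_0)$.*

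*Proof.* Adding a fixed 1-lift is a bijection from the 0-lifts to the 1-lifts. It therefore suffices to find one 1-lift.

Fix $\beta$ for $J$ as in Section 2. For $x\in\mathbb F_2^{E(J)}$, define $\partial x\in\mathbb F_2^{V(J)}$ by $(\partial x)_u=\sum_{e\in E(u)}x_e$. Write $\mathbf e_u$ for the unit vector at $u$.

Let $X\subseteq V(J)$ with $|X|\le k+1$. Call an assignment $(a_u)_{u\in X}$ with $a_u\in A_u^1$ *good* if there are $x\in\mathbb F_2^{E(J)}$ and $r\in\beta(X)$ such that
$$\partial x=\mathbf e_{v_0}+\mathbf e_r\qquad\text{and}\qquad x|_{E(u)}=a_u\ \text{ for all }u\in X.$$
Since $J$ is connected, the empty assignment is good, with $x=0$ and $r=v_0$. Restrictions of good assignments are good, by monotonicity of $\beta$.

We claim that a good assignment on $Y$, with $|Y|\le k$, extends to a good assignment on $Y+v$ for every $v\in V(J)\setminus Y$. Let $x,r$ be its witnesses. Choose $r'\in\beta(Y+v)\subseteq\beta(Y)$, and add to $x$ a path from $r$ to $r'$ inside $\beta(Y)$. This changes no edge incident with $Y$, and now $\partial x=\mathbf e_{v_0}+\mathbf e_{r'}$.

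Since $r'\ne v$, the vector $x|_{E(v)}$ has odd weight exactly when $v=v_0$. By Lemma 11, some $a_v\in A_v^1$ satisfies $\pi_Y(a_v)=\pi_Y(x|_{E(v)})$. Each block thus contains an even number of the neighbors at which $a_v$ and $x|_{E(v)}$ differ. None of these neighbors lies in $Y$, and they can be paired within the components of $J-(Y+v)$.

For each pair $s,s'$, add to $x$ a cycle consisting of $vs$, a path from $s$ to $s'$ in their component, and $s'v$. This changes neither $\partial x$ nor any edge incident with $Y$. Afterwards $x|_{E(v)}=a_v$, which proves the claim.

Now root a tree decomposition of $T$ of width at most $k$. For a node $p$ with bag $B_p$, put $X_p=\varphi(B_p)\cap V(J)$. Choose good assignments on the sets $X_p$ from the root downwards. At a child $p'$ of $p$, restrict the assignment to $X_p\cap X_{p'}$ and extend it to $X_{p'}$ one vertex at a time.

Let $w\in V(T)$ with $\varphi(w)\in V(J)$. The nodes whose bags contain $w$ form a subtree, so they all assign the same value to $\varphi(w)$. Use this value for $w$, and use $0$ for the remaining vertices. The ends of each edge of $T$ share a bag, where their values are restrictions of a single vector $x$. We have thus obtained a 1-lift. ∎

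### A.3 Avoiding cancellation

The last step is an inclusion–exclusion over subgraphs, a standard device in counting complexity; see, e.g., Curticapean (2024).

*Proof of Lemma 4.* Among the pairs $F\in\mathsf{Supp}(\Gamma)$ and $\varphi\in\mathsf{Hom}(F,F_0)$ with $\delta(\varphi)\ne0$, choose one that maximizes $|V(F)|$. Such a pair exists by (1).

For a subgraph $K$ of $F$ and $i\in\{0,1\}$, define a graph $K^i$ as follows.

- Its vertices are the pairs $(w,a)$ with $w\in V(K)$ and $a\in A^i_{\varphi(w)}$.
- Vertices $(w,a)$ and $(w',a')$ are adjacent if $ww'\in E(K)$ and the edge $e=\varphi(w)\varphi(w')$ either lies outside $J$ or satisfies $a_e=a'_e$.
- Labels are inherited from $K$.

Then $K^i$ is isomorphic to a subgraph of $F^{(q)}$.

A homomorphism $T\to K^i$ consists of a homomorphism $\psi\colon T\to K$ and an $i$-lift of $\varphi\circ\psi$. Therefore
$$\mathsf{homs}(T,K^0)-\mathsf{homs}(T,K^1)=\sum_{\psi\in\mathsf{Hom}(T,K)}\delta(\varphi\circ\psi).\tag{2}$$
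Lemmas 12 and 1 give $K^0\equiv_k K^1$. It remains to find $K$ with $\Gamma(K^0)\ne\Gamma(K^1)$.

Define
$$D(K)=\sum_{T\in\mathsf{Supp}(\Gamma)}\mu_T\sum_{\psi}\delta(\varphi\circ\psi),$$
where $\psi$ ranges over the homomorphisms $T\to K$ that are surjective on both vertices and edges. Grouping the terms of (2) by their image gives
$$\Gamma(K^0)-\Gamma(K^1)=\sum_{K'\subseteq K}D(K').$$
If the left side vanished for every $K$, induction over subgraphs would give $D(F)=0$.

Consider a nonzero term of $D(F)$. The choice of $F$ gives $|V(T)|\le|V(F)|$, so $\psi$ is bijective on vertices. Being surjective on edges, it is an isomorphism, and hence $T=F$. For every automorphism $\psi$ of $F$ we have $\delta(\varphi\circ\psi)=\delta(\varphi)$. Thus
$$D(F)=\mu_F\,|\mathrm{Aut}(F)|\,\delta(\varphi)\ne0,$$
and the required $K$ exists. ∎

## Appendix B. Proof of Lemma 5

Let $J$ be $k$-critical. Fix $\beta$ as in Section 2 and a vertex $v$, and put $S=N(v)$.

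### B.1 Neighborhoods in critical graphs

**Lemma 13.** *For each $s\in S$ there is $Y_s\subseteq V(J)\setminus\{v,s\}$ with $|Y_s|\le k$ such that $C_s=\beta(Y_s+v)$ satisfies $C_s\cap S=\{s\}$.*

*Proof.* A bag $X$ with at most $k+1$ vertices misses $\beta(X)$. By (B1), we obtain:

$(*)$ If all bags but one of a tree decomposition of $J$ have at most $k+1$ vertices, then the remaining bag meets every set $\beta(X)$.

Take a tree decomposition of width at most $k$ of the graph obtained by deleting the edge $vs$. No bag contains both $v$ and $s$, since $\mathrm{tw}(J)>k$. Among the nodes whose bags contain $v$, let $p$ be nearest to the subtree of nodes whose bags contain $s$. Let $p'$ be the next node towards that subtree, and let $Y$ be the intersection of the bags of $p$ and $p'$. Then $v,s\notin Y$. Also $|Y|\le k$, because the bag of $p$ contains $Y+v$.

Deleting $pp'$ splits the tree into $T\ni p$ and $T'\ni p'$. Let $W$ be the set of vertices outside $Y$ that occur in bags of $T'$. They occur in no bag of $T$. We have $s\in W$ and $v\notin W$, and $sv$ is the only edge of $J$ from $W$ to a vertex outside $W\cup Y$. In particular, $W\cap S=\{s\}$.

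Put $C=\beta(Y+v)$. Replace $T'$ by a single node adjacent to $p$, with bag $W\cup Y\cup\{v\}$. The result is a tree decomposition of $J$, so $C$ meets $W$ by $(*)$. As $C$ is connected and avoids $Y+v$, it follows that $C\subseteq W$.

Suppose $s\notin C$. Then every edge leaving $C$ ends in $Y$. Intersect all bags of $T'$ with $C\cup Y$, discard $T$, and attach to $p'$ a node with bag $V(J)\setminus C$. This is again a tree decomposition of $J$. Its new bag misses $C$, contradicting $(*)$. So $s\in C$, and we take $Y_s=Y$. ∎

We use the following standard bound on important separators (Marx, 2006; Chen, Liu and Lu, 2009). For distinct nonadjacent vertices $z,v$, a *$z$–$v$ separator* is a set $W$ avoiding both that meets every path between them. Let $\mathrm{reach}(W)$ be the component of $z$ after deleting $W$.

**(IS)** For every $r$ there is a family of at most $4^r$ $z$–$v$ separators, each of size at most $r$, such that every $z$–$v$ separator $W$ of size at most $r$ satisfies $\mathrm{reach}(W)\subseteq\mathrm{reach}(W')$ for some $W'$ in the family.

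Part (a) below applies (IS) in the manner of Marx's anti-isolation lemma; see Pilipczuk and Wahlström (2018).

**Lemma 14.**

(a) *$|S|\le(k+1)^24^{k+1}$.*

(b) *For every $Y\subseteq V(J)\setminus\{v\}$ with $|Y|\le k$, there are at most $k^2+k+1$ $Y$-blocks at $v$.*

*Proof.* (a) The sets $C_s$ form a bramble in $J-v$, which has treewidth at most $k$. By (B1), some set $Z$ of at most $k+1$ vertices of $J-v$ meets all of them. Fix $z\in Z$. It suffices to show that $z\in C_s$ for at most $(k+1)4^{k+1}$ values of $s$.

If $z\in S$, the only possible value is $s=z$. Otherwise $z$ and $v$ are nonadjacent, and we take the family from (IS) with $r=k+1$. Suppose $z\in C_s$. Then $Y_s+s$ is a $z$–$v$ separator. Its reach is a component of $J[C_s]-s$, and so contains a neighbor of $s$. Hence, for some $W'$ in the family, $s$ is adjacent both to $\mathrm{reach}(W')$ and to $v$. This forces $s\in W'$. The members of the family contain at most $(k+1)4^{k+1}$ vertices in total.

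(b) Call a component of $J-(Y+v)$ *occupied* if it meets $S$. Let $D\ne\beta(Y+v)$ be occupied, and choose $s\in D\cap S$. The set $C_s$ touches $\beta(Y+v)$ and $D$ does not, so $C_s\not\subseteq D$. Since $C_s$ is connected and avoids $v$, it contains some $y_D\in Y$ with a neighbor in $D$. We have $y_D\notin S$, because $C_s\cap S=\{s\}$.

Every other occupied component $D'$ adjacent to $y_D$ meets $Y_s$. Otherwise $D'+y_D$ would be connected in $J-(Y_s+v)$, and $C_s$ would contain a second vertex of $S$. So $y_D$ is adjacent to at most $k+1$ occupied components. The map $D\mapsto y_D$ therefore takes each value at most $k+1$ times, and the number of blocks is at most
$$|Y\cap S|+(k+1)|Y\setminus S|+1\le k^2+k+1.\qquad∎$$

### B.2 Counting the separable sets

A *separation* of a graph $X$ is a pair $(L,R)$ with $L\cup R=V(X)$ and no edge between $L\setminus R$ and $R\setminus L$. Its *order* is $|L\cap R|$. It *separates $A$ from $B$* if $A\subseteq L$ and $B\subseteq R$. A set $A\subseteq S$ is a union of $Y$-blocks at $v$ exactly when some separation of $J-v$ with $L\cap R=Y$ separates $A$ from $S\setminus A$.

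The next lemma uses the lattice of minimum cuts (Picard and Queyranne, 1980). Oum and Sokołowski (2026) give related encodings of small cuts.

**Lemma 15.** *Let $X$ be a graph, and let $S\subseteq V(X)$ with $|S|\le N$. There is a family $\mathcal Y$ of at most $(N+1)^{2k}(kN+1)^k$ vertex sets, each of size at most $k$, with the following property. If $A\subseteq S$ is separated from $S\setminus A$ by a separation of order at most $k$, then it is so separated by one with $L\cap R\in\mathcal Y$.*

*Proof.* Consider a pair $A_0,B_0\subseteq S$ of disjoint sets of equal size $j\le k$ that are joined by $j$ disjoint paths. There are at most $(N+1)^{2k}$ such pairs. Every separation of $A_0$ from $B_0$ has order at least $j$. Let $\mathcal L$ consist of those of order exactly $j$.

For $(L,R),(L',R')\in\mathcal L$, both the *meet* $(L\cap L',R\cup R')$ and the *join* $(L\cup L',R\cap R')$ separate $A_0$ from $B_0$. Their orders sum to $2j$, so both belong to $\mathcal L$.

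For each $s\in S$ that lies in the first side of some member of $\mathcal L$, let $(L_s,R_s)$ be the meet of all such members. The set
$$M(A_0,B_0)=\bigcup_s(L_s\cap R_s)$$
has at most $kN$ elements. Let $\mathcal Y$ consist of all subsets of size at most $k$ of the sets $M(A_0,B_0)$. It has the claimed size and contains $\emptyset$.

For $A=\emptyset$, use the separation $(\emptyset,V(X))$. Otherwise, let $(L,R)$ separate $A$ from $S\setminus A$ with minimum order $j\le k$. By Menger's theorem there are $j$ disjoint paths from $A$ to $S\setminus A$. Let $A_0$ and $B_0$ be their sets of ends, so that $(L,R)\in\mathcal L$.

For each $s\in A$, the separation $(L_s,R_s)$ is defined and satisfies $s\in L_s$ and $R_s\supseteq R$. Thus the join
$$\Bigl(\bigcup_{s\in A}L_s,\ \bigcap_{s\in A}R_s\Bigr)$$
has order $j$ and separates $A$ from $S\setminus A$. Each vertex in both of its sides lies in some $L_s\cap R_s$. So the intersection of its sides belongs to $\mathcal Y$. ∎

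*Proof of Lemma 5.* By Lemma 14(a) and $k+1\le2^k$, we have $|S|\le N:=2^{4k+2}$. Apply Lemma 15 to $J-v$. Every $k$-separable set is a union of $Y$-blocks for some $Y\in\mathcal Y$. Using Lemma 14(b), together with $N+1\le2^{4k+3}$ and $kN+1\le2^{5k+2}$, we obtain
$$\sigma_k(J,v)\le2^{2k(4k+3)}\cdot2^{k(5k+2)}\cdot2^{k^2+k+1}=2^{14k^2+9k+1}\le2^{24k^2}.\qquad∎$$

## Appendix C. Technical Details for Sections 4 and 5

Both remaining proofs use a standard observation.

**Lemma 16.** *Let $s\ge1$. If every two disjoint sets of $s$ vertices in an $m$-vertex graph are joined by an edge, then its treewidth is at least $m-3s$.*

*Proof.* The connected sets with at least $s$ vertices form a bramble. By (B1), every tree decomposition has a bag $X$ whose deletion leaves only components with fewer than $s$ vertices.

Suppose $m-|X|\ge3s-2$. Collect components until their union first has at least $s$ vertices. This union has at most $2s-2$ vertices, so the other components contain at least $s$ vertices. No edge joins the two groups, a contradiction. Hence $|X|-1\ge m-3s$. ∎

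### C.1 Proof of Theorem 8

The example is in the spirit of the geometric proximity graphs used to study vertex expansion; see Kwok, Lau and Tung (2022).

Let $b$ be a large even integer, and put $D=b^2$. The graph $F$ has vertex set $\{1,\dots,b\}^D$, and two distinct points are adjacent if their Euclidean distance is at most $3b$. Write $m=b^D$ and $t=\mathrm{tw}(F)$.

**The treewidth of $F$.** Let $A,B$ be disjoint sets of $m/4$ vertices. Replace each point by the unit cube centered at it. This gives sets $\tilde A,\tilde B$, each of measure $1/4$ under the uniform distribution on a cube of side $b$. Let $\rho$ be their distance.

The function $f=\mathrm{dist}(\cdot,\tilde A)$ is 1-Lipschitz. The Poincaré inequality for a cube of side $b$ states that $\mathrm{Var}(f)\le(b/\pi)^2\,\mathbb E|\nabla f|^2$, in every dimension. For independent uniform points $x,y$, we get
$$\frac{\rho^2}{16}\le\frac12\,\mathbb E\bigl(f(x)-f(y)\bigr)^2=\mathrm{Var}(f)\le\frac{b^2}{\pi^2}.$$
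So some points of $A$ and $B$ have distance at most $4b/\pi+\sqrt D<3b$, and they are adjacent. Lemma 16 gives $m/4\le t<m$. In particular, $b^2=\Theta(\log t/\log\log t)$.

**Sparse subgraphs.** Put $d=\log n+1$. Since $n\ge t$, we have $d\ge b$. Let $J$ be a subgraph of $F$ with at most $dm$ edges.

Choose $g\in\{-1,1\}^D$ uniformly, and define
$$h(x)=\sum_{i=1}^D g_i\Bigl(x_i-\frac{b+1}2\Bigr),\qquad w=b\sqrt{18\ln(2db)}.$$
Call an edge $xy$ *long* if $|h(x)-h(y)|>w$. By Hoeffding's inequality, each edge is long with probability at most $2\exp(-w^2/(18b^2))=1/(db)$. Fix $g$ for which $J$ has at most $m/b$ long edges, and delete one end of each.

For every remaining vertex $x$, form a bag from the remaining vertices $y$ with $h(x)\le h(y)\le h(x)+w$. Ordered by $h(x)$, these bags are a path decomposition of the remaining graph.

For our fixed $g$ and a uniform $y\in V(F)$, the value $h(y)$ is a sum of $D$ independent, identically distributed, centered variables. Each has absolute value at most $b$ and variance $(b^2-1)/12$. By the Berry–Esseen theorem, $h(y)$ lies in any given interval of length $w$ with probability $O(w/b^2+1/b)$. Adding the deleted vertices to all bags gives
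$$\mathrm{tw}(J)=O\!\left(\frac{m\sqrt{\log(db)}}b\right)=O\!\left(t\sqrt{\frac{\log\log n\cdot\log\log t}{\log t}}\right).$$
Since $m\log n+1\le dm$, Lemma 7 completes the proof. ∎

### C.2 Proof of Theorem 10

**Lower bound on the dimension.** Put $d=\lfloor\log(n/m)\rfloor+1$. Then $m2^{d-1}\le n$, $d=\Theta(\log n)$ and $d\le m$. Consider the random graph on $m$ vertices with edge probability $p=d/(8m)$, and put $s=\lceil32m\ln d/d\rceil$.

The probability that some two disjoint $s$-sets are not joined by an edge is at most
$$(em/s)^{2s}e^{-ps^2}\le d^{2s}d^{-4s}<\tfrac12.$$
A given vertex has degree at least $d$ with probability at most $\binom md p^d\le(e/8)^d\le2^{-d}$. By Markov's inequality, with probability at least $1/2$ there are at most $2m2^{-d}$ such vertices.

Hence some outcome satisfies the hypothesis of Lemma 16 and has at most $2m2^{-d}$ vertices of degree at least $d$. Deleting those vertices leaves a graph with maximum degree at most $d$ and treewidth at least
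$$m-3s-2m2^{-d}=m-O(m\log d/d).$$
With suitable labels, this graph is a subgraph of a complete graph in $\mathsf{Supp}(\mathsf{Ind}_P)$. Corollary 6 gives the lower bound.

**Upper bound on the dimension.** Now put $d=\log n+1$, so that $d\le m/20$ for $m\ge100$. Let $J$ be a graph with at most $m$ vertices and at most $dm$ edges. Adding isolated vertices, we may assume it has exactly $m$ vertices. At least $m/2$ of them have degree at most $4d$.

Put $s=\lfloor m\ln d/(40d)\rfloor\le m/2$, and choose a uniform $s$-set $A\subseteq V(J)$. The closed neighborhood of a vertex of degree at most $4d$ avoids $A$ with probability at least
$$\Bigl(1-\frac{5d}{m-s}\Bigr)^s\ge\Bigl(1-\frac{10d}m\Bigr)^s\ge e^{-20ds/m}\ge d^{-1/2}.$$
So, for some $A$, the set $B$ of vertices whose closed neighborhoods avoid $A$ has size at least $m/(2\sqrt d)\ge s$.

The sets $A$ and $B$ are disjoint, and no edge joins them. The two bags $V(J)\setminus A$ and $V(J)\setminus B$ therefore form a tree decomposition, and
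$$\mathrm{tw}(J)\le m-s-1\le m-\frac{m\ln d}{40d}.$$
Lemma 7 gives the upper bound. ∎
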